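# A short proof of the facet property for preventive maintenance scheduling with interval costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maintenance scheduling; Integer optimization; Polyhedral analysis; Facets

## Abstract

We give a short proof of the main polyhedral result of Gustavsson, Patriksson, Strömberg, Wojciechowski, and Önnheim (2014): in the 0-1 integer linear programming (0-1 ILP) model of the preventive maintenance scheduling problem with interval costs (PMSPIC), every set-up constraint defines a facet of the convex hull of the feasible set. The result concerns the basic model, without side-constraints, with any number of components and any finite horizon. The original proof determines the dimension of the polytope by constructing a maximal family of affinely independent schedules. We replace this by one identity, which writes each feasible point outside the face as an affine combination of three points in the face, plus a fixed unit vector. No dimension is computed and no affine independence is verified. The same identity shows that both families of set-up constraints in the wind farm model of Gustavsson et al. define facets.

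## 1. Introduction

When the components of a system share a set-up cost, it may pay to perform their preventive maintenance (PM) simultaneously. An integer programming model expresses this dependence through *set-up constraints*, which permit the PM of a component only at times for which the set-up cost is paid. If such a constraint defines a facet of the convex hull of the feasible set, then it is needed, up to equivalence, in every linear description of that hull.

This article considers the model studied by Gustavsson et al. (2014) for the PMSPIC. It was formulated by Joneja (1990) for joint replenishment, and has been adapted to wind power maintenance by Yu and Strömberg (2021). Facet results are also known for related models with set-up constraints. Cornuéjols and Thizy (1982) derive facets of the simple plant location polytope. Almgren et al. (2012) show that the polytope of the opportunistic replacement problem is full-dimensional and that the inequalities of their model induce facets.

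The closest earlier work is Gustavsson et al. (2014, Prop. 2), which states that all set-up constraints of the PMSPIC model induce facets. To our knowledge, theirs is the only published proof. With $n$ components and $T$ time steps, they use the rank of the flow equations to bound the dimension of the polytope by $D=nT(T+1)/2+T$. They then construct several families of schedules, $D+1$ schedules in all, order them so as to establish affine independence, and check that $D$ of them lie in the face.

We compare the face with the polytope directly, by showing that one additional direction suffices to reach every feasible point from the affine hull of the face. This criterion is elementary; it is a primal form of the usual indirect method for facet proofs (see Nemhauser & Wolsey, 1988, Sect. I.4.3). We also use two existing ideas. One is the familiar fact that a corner of a rectangle in a Cartesian product is an affine combination of the other three corners. The other, taken from the proof of Gustavsson et al., is to keep a constraint tight by maintaining its component at the time in question while the other components vary. Our contribution is the identity (3), which combines these ideas and makes the rank computation and the enumeration unnecessary.

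Section 2 states the model and proves the facet property (Proposition 2). It also includes standard proofs of the accompanying integrality and dimension statements, neither of which is used in the proof of Proposition 2. Section 3 treats the wind farm model, and Section 4 concludes.

## 2. The scheduling problem and its 0-1 ILP model

We first recall the problem and the model, and then establish the polyhedral properties.

### 2.1. The PMSPIC

**Definition 1** (*PMSPIC*; Gustavsson et al., 2014). Let $n,T\geqslant 1$ be integers, let $\mathcal N:=\{1,\dots,n\}$ index the components, and let $\mathcal T:=\{1,\dots,T\}$ index the times available for PM. Every component is regarded as maintained at the times $0$ and $T+1$. Two consecutive PM times $s<t$ of component $i$ incur the cost $c^i_{st}$. The cost $d_t$ is incurred once if any PM takes place at time $t\in\mathcal T$. The task is to choose the PM times of all components at the least total cost. □

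### 2.2. The 0-1 ILP model

Let $\mathcal I:=\{(s,t)\in\mathbb Z^2\mid 0\leqslant s<t\leqslant T+1\}$. The variable $x^i_{st}$ indicates that $s$ and $t$ are consecutive PM times of component $i$, and $z_t$ indicates a set-up at time $t$. For $a\in\mathbb R^{\mathcal I}$ and $t\in\mathcal T$ we write

$$\ell_t(a):=\sum_{s=0}^{t-1}a_{st},$$

so that $\ell_t(x^i)$ indicates PM of component $i$ at time $t$. The model is to

$$
\begin{aligned}
\text{minimize}\quad &\sum_{t\in\mathcal T}d_tz_t+\sum_{i\in\mathcal N}\sum_{(s,t)\in\mathcal I}c^i_{st}x^i_{st}, &&&&\text{(1a)}\\
\text{subject to}\quad &\ell_t(x^i)\leqslant z_t, && i\in\mathcal N,\ t\in\mathcal T, &&\text{(1b)}\\
&\ell_t(x^i)=\sum_{r=t+1}^{T+1}x^i_{tr}, && i\in\mathcal N,\ t\in\mathcal T, &&\text{(1c)}\\
&\sum_{t=1}^{T+1}x^i_{0t}=1, && i\in\mathcal N, &&\text{(1d)}\\
&x^i\in\{0,1\}^{\mathcal I}, && i\in\mathcal N, &&\text{(1e)}\\
&z\in\{0,1\}^{\mathcal T}. &&&&\text{(1f)}
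\end{aligned}
$$

A *component schedule* is a vector $x^i$ that satisfies (1c)–(1e) for one component. A feasible point thus consists of $n$ component schedules and a binary vector $z$, linked only by the set-up constraints (1b).

Two kinds of component schedules will be needed.

- The *idle schedule* $o$ uses only the interval $(0,T+1)$. It satisfies $\ell_u(o)=0$ for all $u\in\mathcal T$.
- For $t\in\mathcal T$, the schedule $\tau_t$ uses only the intervals $(0,t)$ and $(t,T+1)$. It satisfies $\ell_t(\tau_t)=1$ and $\ell_u(\tau_t)=0$ for $u\in\mathcal T\setminus\{t\}$.

### 2.3. Polyhedral properties of the model

Let $P^{\mathrm{Conv}}$ be the convex hull of the points satisfying (1b)–(1f). For $z\in\{0,1\}^{\mathcal T}$, let $P^z$ be the set of $x\in[0,1]^{\mathcal N\times\mathcal I}$ satisfying (1b)–(1d). A *facet* of a polytope $P$ is a face of dimension $\dim P-1$. We denote the affine hull by $\operatorname{aff}$, and the $t$th unit vector of $\mathbb R^{\mathcal T}$ by $e_t$.

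The first two propositions are numbered as in Gustavsson et al. (2014). Proposition 1 is a classical property of network flows. We include the usual path argument for completeness and claim no novelty for it.

**Proposition 1.** *For every $z\in\{0,1\}^{\mathcal T}$, all extreme points of $P^z$ are integral.*

**Proof.** Adding (1d) and the equations (1c) for the times $1,\dots,t-1$ gives

$$\sum_{(s,r)\in\mathcal I:\ s<t\leqslant r}x^i_{sr}=1,\qquad t\in\{1,\dots,T+1\}.\tag{2}$$

Hence a nonnegative solution to (1c) and (1d) has all entries at most $1$ and satisfies $\ell_t(x^i)\leqslant1$. It therefore lies in $P^z$ if and only if $\ell_t(x^i)=0$ for all $i$ whenever $z_t=0$.

Let $x$ be an extreme point of $P^z$. By (1c) and (1d), for each $i$ we can follow intervals with $x^i_{st}>0$ from time $0$ to time $T+1$. This yields a binary solution $\bar x$ to (1c) and (1d) that vanishes wherever $x$ does. For small $\varepsilon\in(0,1)$, the vector $x':=(x-\varepsilon\bar x)/(1-\varepsilon)$ is also a nonnegative solution that vanishes wherever $x$ does. Thus $\bar x,x'\in P^z$, and $x=\varepsilon\bar x+(1-\varepsilon)x'$ forces $x=\bar x$. □

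We now turn to the main result, whose proof uses only the definitions.

**Proposition 2.** *For every $i\in\mathcal N$ and $t\in\mathcal T$, the inequality $\ell_t(x^i)\leqslant z_t$ defines a facet of $P^{\mathrm{Conv}}$.*

**Proof.** Let $F$ be the face on which $\ell_t(x^i)=z_t$. Write points as $(a,b,z)$, where $a=x^i$ and $b$ lists the schedules of the other components, if any. Let $b^0$ be the list in which all of these are idle. The feasible point $(o,b^0,0)$ lies in $F$ and the feasible point $(o,b^0,e_t)$ does not, so $F$ is nonempty and $\dim F<\dim P^{\mathrm{Conv}}$.

Let $(a,b,z)$ be any feasible point outside $F$. By integrality, $z_t=1$ and $\ell_t(a)=0$. We have

$$(a,b,z)=(a,b^0,z-e_t)+(\tau_t,b,z)-(\tau_t,b^0,z)+(0,0,e_t).\tag{3}$$

The first three points on the right are feasible and lie in $F$. In the first, no component is maintained at time $t$, and the set-up at $t$ is removed. In the other two, component $i$ is maintained only at time $t$, and $z_t=1$. Their coefficients sum to one, so every feasible point belongs to the affine space $\operatorname{aff}F+\mathbb R\,(0,0,e_t)$. Hence $\dim P^{\mathrm{Conv}}\leqslant\dim F+1$, and $F$ is a facet. □

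### 2.4. The dimension of the polytope

The proof of Gustavsson et al. also yields the value of $\dim P^{\mathrm{Conv}}$. Although this value is no longer needed for the facet property, it is easily recovered from Proposition 1.

**Proposition 3.** *The dimension of $P^{\mathrm{Conv}}$ is $nT(T+1)/2+T$.*

**Proof.** Let $L$ be the affine space of real solutions $x$ to (1c) and (1d), and let $\mathbf 1\in\mathbb R^{\mathcal T}$ be the all-ones vector. By (2), $P^{\mathbf 1}=\{x\in L\mid x\geqslant0\}$. Every interval is used by some component schedule, so averaging all component schedules gives a strictly positive point of $L$. Thus $\operatorname{aff}P^{\mathbf 1}=L$.

By Proposition 1, $P^{\mathbf 1}\times\{\mathbf 1\}\subseteq P^{\mathrm{Conv}}$. Moreover, every binary $z$ is feasible when all components are idle. It follows that $\operatorname{aff}P^{\mathrm{Conv}}=L\times\mathbb R^{\mathcal T}$. For each $i$, the equations (1c) and (1d) determine the variables $x^i_{s,T+1}$, $s\in\{0,\dots,T\}$, and leave the other $T(T+1)/2$ variables free. Hence $\dim L=nT(T+1)/2$. □

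## 3. Application to the wind farm model

Gustavsson et al. (2014, model (10)) extend the model (1) to a finite, nonempty set $\mathcal M$ of turbines, with set-ups both for each turbine and for the farm. A feasible point consists of component schedules $x^{mi}$, $m\in\mathcal M$, $i\in\mathcal N$, and binary variables $z^m_t$ and $y_t$, such that

$$
\begin{aligned}
\ell_t(x^{mi})&\leqslant z^m_t, && m\in\mathcal M,\ i\in\mathcal N,\ t\in\mathcal T, &&\text{(4a)}\\
z^m_t&\leqslant y_t, && m\in\mathcal M,\ t\in\mathcal T. &&\text{(4b)}
\end{aligned}
$$

They state no facet result for this model. Since the identity (3) involves no counting, it applies once the variables are suitably grouped.

**Proposition 4.** *Every inequality in (4a) and (4b) defines a facet of the convex hull of the feasible set of the wind farm model.*

**Proof.** Let all components be idle. Setting all set-up variables to $0$ gives a feasible point at which all the inequalities are tight. Setting them all to $1$ makes (4a) strict, while $z=0$, $y=\mathbf 1$ makes (4b) strict. All the faces in question are thus nonempty and proper. As in Proposition 2, it remains to show that each feasible point outside such a face is an affine combination of points in the face, plus a fixed vector. In both cases we use (3) in the form

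$$(a,b,w)=(a,b^0,w-e)+(\tau,b,w)-(\tau,b^0,w)+(0,0,e).\tag{5}$$

For (4a), let $a=x^{mi}$, let $b$ list all other component schedules, and let $w=(z,y)$. Let $b^0$ consist of idle schedules, let $\tau=\tau_t$, and let $e$ be the unit vector of the variable $z^m_t$. A feasible point outside the face has $z^m_t=1$ and $\ell_t(a)=0$. The first point on the right of (5) is feasible and tight, because it has no PM at time $t$ and lowering $z^m_t$ preserves (4b). The next two are feasible and tight because $z^m_t=1$.

For (4b), let $a$ list the schedules and set-up variables of turbine $m$, let $b$ list those of the other turbines, and let $w=y$ and $e=e_t$. Let $b^0$ have idle schedules and no set-ups, and let $\tau$ have idle schedules and a single set-up, at time $t$. A feasible point outside the face has $y_t=1$ and $z^m_t=0$. The first point on the right of (5) is feasible and tight, because neither the farm nor any turbine has a set-up at time $t$. The next two are feasible and tight because $y_t=1$. □

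## 4. Conclusions and future research

The facet property of the set-up constraints in the PMSPIC model follows from one identity involving three tight points, for every number of components and every finite horizon. The same identity covers both levels of set-up constraints in the wind farm model.

The argument requires that the schedules $o$ and $\tau_t$ be available, and that the components interact only through the set-up variables. Penalizing long intervals through their costs leaves the polytope unchanged, so the results cover that case. Deleting such intervals, or adding periodicity constraints, changes the polytope, and we make no claim about those variants. It would be of interest to determine which of them admit a similar identity.
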